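# Synthesis under Partial Observability: Bounded Ambiguity Avoids the Double Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthesis under partial observability asks for a system that meets its specification whatever values are taken by inputs it cannot see. For specifications given as nondeterministic finite automata, Tabajara and Vardi proved the problem 2EXPTIME-complete. We show that this cost depends on ambiguity. Suppose the specification has $n$ states and at most $k$ accepting runs on each trace, for a fixed $k$. Over finite traces, with the system choosing when to stop, synthesis takes time $2^{O(n^k\log n)}$ and is EXPTIME-complete, and strategies may need $2^{\Omega(n^k)}$ states. Our main result concerns infinite traces. For Büchi specifications, the unobservable inputs can be eliminated by a deterministic parity automaton with $2^{n^{O(\log n)}}$ states, and synthesis takes time of the same form. Neither construction complements the specification. Finally, over infinite traces strategies may need $2^{\Omega(n^{2k-\varepsilon})}$ states for every $\varepsilon>0$, so a finite horizon provably saves memory. The bounds for infinite traces do not match.

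## 1 Introduction

A reactive system often has to satisfy requirements that mention facts it cannot observe. Synthesis in this setting was studied for temporal logic over infinite traces by Kupferman and Vardi [13], and over finite traces by De Giacomo and Vardi [5]. The latter showed that the problem is EXPTIME-complete for deterministic finite automata (DFAs) and conjectured that it is 2EXPTIME-complete for nondeterministic ones (NFAs). Tabajara and Vardi [20] proved the conjecture and implemented three algorithms for LTL$_f$ specifications. Alon et al. [1] have since given an on-the-fly algorithm.

All these algorithms quantify the unobservable inputs universally. For a nondeterministic automaton, the usual way to do so is to complement, project and determinize, which costs two exponentials. Haase and Piórkowski [9] showed that a doubly-exponential blowup can be unavoidable even if the result is allowed to be nondeterministic. One exponential is saved when a small automaton for the complement is available, as it is for deterministic specifications.

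Between determinism and nondeterminism lie the *$k$-ambiguous* automata, which have at most $k$ accepting runs on every word. Already unambiguous automata ($k=1$) can be exponentially smaller than deterministic ones, and they include the standard tableau automata of temporal formulas. They cannot be complemented with polynomial blowup [8, 16], and the complementation of Indzhev and Kiefer [10] uses $\sqrt{n+1}\cdot 2^{n/2}$ states. To our knowledge, the best published bound for synthesis under partial observability from these automata is the doubly-exponential bound for arbitrary automata.

We make three contributions. First, over finite traces we show that a belief can be replaced by a basis of a low-dimensional vector space. This makes synthesis EXPTIME-complete for every fixed $k$ (Section 3).

Second, and mainly, we treat $k$-ambiguous Büchi automata (Section 4). Linear algebra lets us replace one finite part of a hidden input by a basis element, but here infinitely many parts must be replaced, and acceptance need not survive the limit. We prove that universal acceptance does survive if all polynomial identities of degree $O(k^2\log n)$ are preserved. This gives a synthesis algorithm with running time $2^{n^{O(k^2\log n)}}$. In particular, neither version of the problem is 2EXPTIME-hard when the ambiguity is $n^{o(1)}$.

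Third, we prove lower bounds on the size of strategies (Section 5). For fixed $k$ and $\varepsilon>0$ the results are as follows.

| Specification | Time and strategy size suffice | Strategy size sometimes needed |
|---|---|---|
| $k$-ambiguous NFA, system chooses when to stop | $2^{O(n^k\log n)}$ | $2^{\Omega(n^k)}$ |
| $k$-ambiguous Büchi automaton | $2^{n^{O(\log n)}}$ | $2^{\Omega(n^{2k-\varepsilon})}$ |

The motivation in [20] is that a finite horizon makes partial observability easier to handle in practice. The table shows that under bounded ambiguity it also helps in the worst case.

Several ingredients are borrowed. Counting runs by linear algebra goes back to Schützenberger [17] and to Stearns and Hunt [19]. Baier et al. [2] use linear algebra for the probability of acceptance by an unambiguous Büchi automaton, which does not detect individual rejected traces. Pruning a family to a basis is the rank-based method of Bodlaender et al. [4]. Lemma 3 generalizes the fact that tournaments have logarithmic dominating sets [7], and is in the spirit of Yannakakis's argument for unambiguous communication [21]. Section 4.4 follows the algebraic approach to determinization [14, 15], with a depth parameter that Jecker [11] used for Ramsey bounds.

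## 2 Preliminaries

**Automata and Ambiguity.** An automaton is a tuple $A=(\Gamma,Q,I,\delta,F)$ with initial states $I\subseteq Q$, transition function $\delta:Q\times\Gamma\to 2^Q$ and accepting states $F$. We write $n=|Q|$. A run of an NFA is accepting if it ends in $F$, and a run of a Büchi automaton is accepting if it visits $F$ infinitely often. The automaton is *$k$-ambiguous*, for $k\ge1$, if no word has more than $k$ accepting runs starting in $I$.

**Synthesis under Partial Observability.** Let $Out$, $Obs$ and $Unobs$ be finite nonempty sets of outputs, observable inputs and unobservable inputs. Put $\Sigma=Out\times Obs$ and $\Gamma=\Sigma\times Unobs$. For words $w$ over $\Sigma$ and $u$ over $Unobs$ of equal length, $w\otimes u$ is the corresponding word over $\Gamma$. The *universal projection* of a language $L$ over $\Gamma$ is
$$\forall L=\{w : w\otimes u\in L \text{ for all } u \text{ with } |u|=|w|\}.$$

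A *strategy* is a function $\sigma:Obs^*\to Out$. Its *plays* are the words $(\sigma(\epsilon),o_0)(\sigma(o_0),o_1)\cdots$ with $o_0o_1\cdots\in Obs^\omega$. Its *size* is the least number of states of a Moore machine computing it.

**Definition 1.** A strategy *realizes* a language $L$ of finite words if each of its plays has a nonempty prefix in $\forall L$. It realizes a language $L$ of infinite words if each of its plays is in $\forall L$.

The synthesis problem is to decide whether a realizing strategy exists and, if so, to construct one. Over finite traces, the stopping time thus depends only on what the system observes. This is the problem solved by the constructions of [5, 20], and it is stated explicitly in [1, Definition 4]. We do not treat the variant in which the stopping time may depend on unobservable inputs.

Alphabets are listed explicitly, and our time bounds omit a factor polynomial in $|\Gamma|$.

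**Finite Semigroups.** We use some standard facts [15]. An element $e$ is *idempotent* if $ee=e$. Idempotents are partially ordered by $f\le e$ iff $ef=fe=f$. In a finite semigroup $S$ every element has an idempotent power. Hence, if $f$ is a minimal idempotent, then $fSf$ is a group with identity $f$.

A pair $(b,e)$ is *linked* if $be=b$ and $ee=e$. By Ramsey's theorem, every infinite sequence over $S$ can be grouped into finite blocks whose products are $b,e,e,\ldots$ for a linked pair $(b,e)$.

Let $S^1$ be $S$ with an identity adjoined. Write $x\preceq y$ if $x\in S^1yS^1$, and $x\sim y$ if $x\preceq y\preceq x$. Finite semigroups are *stable*: $xy\sim x$ implies $x\in xyS^1$, and $xy\sim y$ implies $y\in S^1xy$.

## 3 Partial Observability for $k$-Ambiguous NFA Specifications

Let $A$ be a $k$-ambiguous NFA with language $L$. Call $S\subseteq Q$ *reachable* if $S=\delta(I,x)$ for some word $x$. The belief-state construction, applied after determinization, tracks a family $\mathcal B$ of reachable sets. The obligation that remains for such a family is
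$$L(\mathcal B)=\{w : w\otimes u \text{ is accepted from } S, \text{ for all } u \text{ and all } S\in\mathcal B\}.$$
There can be doubly-exponentially many families. We show that they define far fewer languages.

**Rejection Is Linear.** Let $\nu=\sum_{i=0}^k\binom ni$. For $S\subseteq Q$, let $v(S)\in\{0,1\}^\nu$ have one coordinate for each $J\subseteq Q$ with $|J|\le k$, equal to $1$ iff $J\subseteq S$.

**Lemma 1.** *For a family $\mathcal B$ of reachable sets, $L(\mathcal B)$ is determined by the span of $\{v(S):S\in\mathcal B\}$. It is also determined by the vector $\sum_{S\in\mathcal B}v(S)$.*

*Proof.* For $z\in\Gamma^*$, let $Q_z$ be the set of states from which $z$ is accepted, and define
$$\lambda_z(v)=\sum_{J\subseteq Q_z,\ |J|\le k}(-1)^{|J|}\,v_J .$$
If $S$ is reachable, then $|S\cap Q_z|\le k$ by the bound on ambiguity. Thus $\lambda_z(v(S))=\sum_{J\subseteq S\cap Q_z}(-1)^{|J|}$. This is $1$ if $z$ is rejected from $S$, and $0$ otherwise.

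So $w\in L(\mathcal B)$ iff every $\lambda_{w\otimes u}$ vanishes on all the vectors $v(S)$ with $S\in\mathcal B$. By linearity, this is equivalent to vanishing on their span. Since the values are nonnegative, it is also equivalent to vanishing on their sum. ∎

**Keeping a Basis.** We build a DFA whose states are families of at most $\nu$ reachable sets, starting from $\{I\}$. A family is accepting if all its members meet $F$. The successor of $\mathcal B$ on $a\in\Sigma$ is computed in three steps.

1. Form the family $\{\delta(S,(a,u)):S\in\mathcal B,\ u\in Unobs\}$.
2. Keep a subfamily whose vectors form a basis of the span.
3. If an existing state has the same sum of vectors, go to that state. Otherwise create a new one.

The first step yields a family with language $a^{-1}L(\mathcal B)$. By Lemma 1, the other two steps preserve that language. Hence the DFA recognizes $L(\{I\})=\forall L$. Its states have distinct sums in $\{0,\ldots,\nu\}^\nu$.

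Synthesis is now a reachability game on this DFA, which is solved in polynomial time by a positional strategy. EXPTIME-hardness holds already for DFA specifications [5]. We have proved the following.

**Theorem 1.** *For a $k$-ambiguous NFA with $n$ states and language $L$, a DFA for $\forall L$ with at most $(\nu+1)^\nu$ states can be built in time $2^{O(\nu\log\nu)}$, where $\nu=\sum_{i\le k}\binom ni$. For fixed $k$, synthesis in the sense of Definition 1 is EXPTIME-complete, and time and strategy size $2^{O(n^k\log n)}$ suffice.*

For fixed $k$, the first two steps can be run on a guessed word in polynomial space. So emptiness of $\forall L$ is in PSPACE, whereas it is EXPSPACE-complete for general NFAs [9].

## 4 Partial-Observability Synthesis over Infinite Traces

Now let $A$ be a $k$-ambiguous Büchi automaton with language $L$. We delete the states that lie on no accepting run. If at most one state remains the problem is trivial, so assume $n\ge2$. Put
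$$r=\lceil 2(k+1)\ln n\rceil,\qquad K=2kr+2 .$$

We first show that a rejected periodic trace can be separated from certain accepted ones by looking at few states. We deduce that universal acceptance depends only on polynomial identities of degree $K$. We then record these identities in a finite semigroup and turn the semigroup into a deterministic automaton.

**Counting Matrices.** For $x\in\Gamma^+$, let $M_x(p,q)$ be the number of paths from $p$ to $q$ labelled $x$. Call a path *accepting* if some state after its first is in $F$, and let $M'_x(p,q)$ count the paths that are not accepting. The map
$$h(x)=\operatorname{diag}(M_x,M'_x)$$
is multiplicative. It is a counting version of the transition profiles used in [18]. Since every state lies on an accepting run, all entries are at most $k$. Thus $T=h(\Gamma^+)$ is a semigroup with at most $(k+1)^{2n^2}$ elements. We write $M_t$ and $M'_t$ for the two blocks of $t\in T$.

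A word $x_0x_1\cdots$ is accepted iff there are states $q_0\in I,q_1,\ldots$ with $M_{x_i}(q_i,q_{i+1})>0$ for all $i$, and $M_{x_i}(q_i,q_{i+1})>M'_{x_i}(q_i,q_{i+1})$ for infinitely many $i$. We may therefore speak of acceptance of infinite sequences over $T$. It is unchanged when consecutive terms are grouped into finite blocks and multiplied.

By a *polynomial on $T$* we mean a rational polynomial in the matrix entries.

**Lemma 2.**

1. *For all $t\in T$ and $q\in Q$, we have $M_t(q,q)\le1$.*
2. *Fix a finite, possibly empty, sequence $a$ and an infinite sequence $z$ over $T$. There is a polynomial of degree at most $k$ that vanishes at $t\in T$ iff $a\,t\,z$ is accepted.*

*Proof.* If $M_t(q,q)\ge2$, then the entries of the powers of $t$ are unbounded. This proves the first claim.

For the second, fix words representing $a$ and $z$. The number $c(t)$ of accepting runs is $\sum_{p,q}\alpha_pM_t(p,q)\beta_q$. Here $\alpha_p$ counts paths from $I$ to $p$ on $a$, and $\beta_q\le k$ counts accepting runs from $q$ on $z$. Since $c(t)\in\{0,\ldots,k\}$, the polynomial $\prod_{i=1}^k(c(t)-i)$ has the required property. ∎

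### 4.1 Separating a Rejected Trace

Say that $t$ has a *loop* at $q$ if $M_t(q,q)=1$. Suppose $e$ has a loop at $q$. Then $t$ *agrees with $e$ at $q$* if $t$ also has a loop there, and either both loops are accepting or neither is.

Loops are unique by Lemma 2. Hence the elements that agree with $e$ at $q$ form a subsemigroup. Its indicator function on $T$ is linear: it is either $M'_t(q,q)$ or $M_t(q,q)-M'_t(q,q)$.

**Lemma 3.** *Let $(b,e)$ be a linked pair in $T$ such that $be^\omega$ is rejected. Let $\mathcal E$ be a set of idempotents $f\le e$ for which $bf^\omega$ is accepted. Then there is a set $D$ of at most $2kr$ states, each carrying a loop of $e$, such that no member of $\mathcal E$ agrees with $e$ at all states of $D$.*

*Proof.* If $\mathcal E$ is empty, take $D=\emptyset$. Otherwise we proceed in three steps.

*Witnesses.* Each $f\in\mathcal E$ has a pair of states $(p,q)$ such that:

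- $b$ has a path from $I$ to $p$;
- $e$ has loops at $p$ and at $q$;
- $f$ has a path from $p$ to $q$ and an accepting loop at $q$.

To see this, take an accepting run on the sequence $b(e^nf)^\omega$, which groups to $bf^\omega$. In each stretch of $n$ copies of $e$, two of the $n+1$ boundary states coincide. Select one of these two positions; its state carries a loop of $e$. The product before the first selected position is $b$, and the product between any two selected positions is $f$. Let $p$ be the first selected state and $q$ a state selected infinitely often.

Fix one such pair for each $f$ and call it the *witness* of $f$. Let $C$ be the set of witnesses, so $|C|\le n^2$.

*A consequence of bounded ambiguity.* We claim:

> (∗) There are no $f_0,\ldots,f_k\in\mathcal E$, distinct or not, such that for all $i\ne j$ the element $f_i$ agrees with $e$ at both states of the witness $(p_j,q_j)$ of $f_j$.

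Suppose there were, and fix a word representing $b(f_0\cdots f_k)^\omega$. For each $j$ it has the following accepting run. The run goes to $p_j$, loops there during $f_0,\ldots,f_{j-1}$, moves to $q_j$ during $f_j$, and then loops at $q_j$ forever.

Two of these $k+1$ runs must coincide, say those for $i<j$. Comparing them just after the first $f_i$ gives $q_i=p_j$. So $f_i$ has an accepting loop at $p_j$. Since $f_i$ agrees with $e$ there, $e$ also has an accepting loop at $p_j$. Then $be^\omega$ is accepted, a contradiction. This proves (∗).

*Choosing $D$.* Suppose the lemma fails. For each tuple $\mathbf c\in C^{kr}$ we can then choose a member of $\mathcal E$ that agrees with $e$ at all states occurring in $\mathbf c$. Let $g(\mathbf c)\in C$ be its witness.

Send each probability distribution $\mu$ on $C$ to the distribution of $g(\mathbf c)$, where the coordinates of $\mathbf c$ are drawn independently from $\mu$. This is a continuous map of a simplex to itself. By Brouwer's theorem it has a fixed point $\mu$.

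Say that $c\in C$ *tolerates* a tuple in $C^k$ if some member of $\mathcal E$ with witness $c$ agrees with $e$ at all states of the tuple. Let $\theta_c$ be the probability that $c$ tolerates $k$ independent samples from $\mu$. If $g(\mathbf c)=c$, then $c$ tolerates each of the $r$ consecutive blocks of length $k$ in $\mathbf c$. Hence $\mu(c)\le\theta_c^{\,r}$.

Now draw $c_0,\ldots,c_k$ independently from $\mu$. For each $i$, the probability that $c_i$ tolerates the tuple of the others is
$$\sum_c\mu(c)\theta_c\ \ge\ \sum_c\mu(c)^{1+1/r}\ \ge\ |C|^{-1/r}\ \ge\ n^{-2/r}\ >\ 1-\frac1{k+1}.$$
The second inequality is convexity, and the last follows from the choice of $r$. By the union bound, there is an outcome in which every $c_i$ tolerates the others. This contradicts (∗). ∎

### 4.2 Replacing Infinitely Many Factors

For $R\subseteq S\subseteq T$, say that $R$ is *$j$-dense* in $S$ if every polynomial of degree at most $j$ that vanishes on $R$ also vanishes on $S$. Call $a\in T$ *$R$-universal* if every sequence $a,t_1,t_2,\ldots$ with all $t_i\in R$ is accepted.

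**Lemma 4.** *Let $R\subseteq S$ be subsemigroups of $T$, with $R$ being $K$-dense in $S$. Then every $R$-universal element is $S$-universal.*

*Proof.* Let $a$ be $R$-universal. For $z\in R^\omega$, the polynomial of Lemma 2 for $a\,t\,z$ vanishes on $R$, hence on $S$. Therefore
$$\text{every element of } aS \text{ is } R\text{-universal}.\tag{1}$$

Suppose $a$ is not $S$-universal. By Ramsey's theorem, there are $b\in aS$ and an idempotent $e\in S$ such that $be^\omega$ is rejected. Choose such a pair with $e$ minimal, and replace $b$ by $be$. Then $bf^\omega$ is accepted for every idempotent $f<e$ of $S$. Apply Lemma 3 to these idempotents to obtain $D$.

Let $S_D$ be the subsemigroup of elements of $S$ that agree with $e$ throughout $D$, and let $R_D=R\cap S_D$. By the choice of $D$, the idempotent $e$ is minimal in $S_D$.

Agreement throughout $D$ has an indicator polynomial $\chi$ of degree at most $|D|\le K-2$. Since $\chi(e)=1$, density shows that $R_D$ is nonempty. If a polynomial $\psi$ of degree at most $2$ vanishes on $R_D$, then $\chi\psi$ vanishes on $R$, hence on $S$. So $R_D$ is $2$-dense in $S_D$.

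Let $f$ be a minimal idempotent of $R_D$. We show that it is minimal in $S_D$ as well. The set $G=fR_Df$ is a finite group with identity $f$. Put $\Lambda=\sum_{g\in G}gg^{\mathsf T}$. Then
$$(ftf)\,\Lambda\,(ftf)^{\mathsf T}=\Lambda$$
for all $t\in R_D$. These equations are quadratic in $t$, so they hold for all $t\in S_D$.

Let $f'\le f$ be an idempotent of $S_D$. The equations give $f'\Lambda f'^{\mathsf T}=\Lambda$. Since $\Lambda-ff^{\mathsf T}$ is positive semidefinite,
$$\operatorname{rank}f'\ \ge\ \operatorname{rank}\Lambda\ \ge\ \operatorname{rank}f .$$
As $f'=ff'$, the two matrices have the same column space. An idempotent matrix fixes its column space, so $f'f=f$. But $f'f=f'$, and thus $f'=f$.

Both $e$ and $f$ are therefore minimal in $S_D$. Hence the idempotent power of $efe$ is $e$, and that of $fef$ is $f$. By grouping and ungrouping, the sequences
$$be^\omega,\qquad b(efe)^\omega,\qquad b(ef)^\omega,\qquad be(fef)^\omega,\qquad bf^\omega$$
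are all accepted or all rejected. The first is rejected. The last is accepted by (1), since $f\in R$. This is a contradiction. ∎

### 4.3 Span Construction

For $t\in T$, let $\varphi(t)$ be the $K$-th Kronecker power of $\operatorname{diag}(1,t)$. This map is multiplicative, and its values lie in a matrix algebra of dimension
$$d=(2n+1)^{2K}=n^{O(k^2\log n)} .$$
Every monomial of degree at most $K$ in the entries of $t$ is an entry of $\varphi(t)$. So $R\subseteq S$ is $K$-dense in $S$ whenever $\varphi(R)$ and $\varphi(S)$ have the same span.

For $y\in\Sigma^+$ define
$$H(y)=\{h(y\otimes u):u\in Unobs^{|y|}\},\qquad V(y)=\operatorname{span}\varphi(H(y)).$$
Multiply two subspaces by taking the span of all products of their elements. Since $H(yz)=H(y)H(z)$, we have $V(yz)=V(y)V(z)$. Thus $\mathcal V=V(\Sigma^+)$ is a semigroup. Each of its elements is a nonzero space spanned by at most $d$ members of $\varphi(T)$, so $|\mathcal V|\le|T|^d$.

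An infinite word has *type* $(P,E)$, for a linked pair of $\mathcal V$, if it factors as $y_0y_1\cdots$ with $V(y_0)=P$ and $V(y_i)=E$ for all $i\ge1$. Every infinite word has at least one type.

**Lemma 5.** *Let $(P,E)$ be a linked pair of $\mathcal V$, and let $B_P,B_E\subseteq T$ be sets whose images under $\varphi$ span $P$ and $E$. A word of type $(P,E)$ is in $\forall L$ iff all sequences in $B_PB_E^\omega$ are accepted.*

*Proof.* Let $\widehat P=\{t\in T:\varphi(t)\in P\}$, and define $\widehat E$ likewise. Since $EE=E$, the set $\widehat E$ is a semigroup.

Suppose all sequences in $B_PB_E^\omega$ are accepted. The semigroup generated by $B_E$ is $K$-dense in $\widehat E$. By Lemma 4, every member of $B_P$ is $\widehat E$-universal. Since $B_P$ is $K$-dense in $\widehat P$, Lemma 2 shows that all sequences in $\widehat P\widehat E^\omega$ are accepted. The converse is immediate. So the condition in the lemma does not depend on the choice of $B_P$ and $B_E$.

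Now let $w=y_0y_1\cdots$ have type $(P,E)$. By Ramsey's theorem we can group its factors so that the sets $H(y_i)$ for $i\ge1$ are all equal. The values under $V$ remain $P,E,E,\ldots$ because the pair is linked. Then $w\in\forall L$ iff all sequences in $H(y_0)H(y_1)^\omega$ are accepted. This is the condition for one choice of spanning sets. ∎

Call $(P,E)$ *accepting* if it satisfies the condition of Lemma 5. To test this, generate the subsemigroup of $T$ given by $B_E$. Then check $a\,s\,e^\omega$ for all $a\in B_P$, all its elements $s$ and all its idempotents $e$. This takes time polynomial in $|T|$ and $n$.

### 4.4 Parity-Automaton Construction

Converting $\mathcal V$ to a Büchi automaton and determinizing would cost another exponential. We avoid this by using the fact that $\mathcal V$ has only short chains of idempotents.

Define the *depth* of $X\in\mathcal V$ as the largest $i$ for which there are idempotents $E_1\succ\cdots\succ E_i\succeq X$, or $0$ if there are none. If $X\preceq Y$, then the depth of $X$ is at least that of $Y$.

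**Lemma 6.** *Every element of $\mathcal V$ has depth at most $d^2$.*

*Proof.* Let $E'\prec E$ be idempotents, and write $E'=XEY$. Then $E''=EYE'XE$ is idempotent, $E''\le E$, and $XE''Y=E'$. In particular $E''\sim E'$. Applying this from the top of a chain downwards, we may assume $E_1>\cdots>E_i$.

Put $U_j=E_1+\cdots+E_j$. These subspaces increase with $j$, and $U_jE_j=E_j$. If $U_{j+1}=U_j$, then
$$E_{j+1}=E_{j+1}E_j\subseteq U_jE_j=E_j ,$$
and the inclusion is strict. So the pair $(\dim U_j,-\dim E_j)$ increases lexicographically. Both dimensions lie between $1$ and $d$, which gives $i\le d^2$. ∎

**The Automaton.** For each *level* $i\in\{1,\ldots,d^2\}$, the automaton keeps two registers $P_i,X_i\in\mathcal V^1$, initially the identity. Each level cuts the input into segments. The register $X_i$ holds the value of the current segment, and $P_i$ holds the value of everything before it.

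On a letter $a$, each $X_i$ is replaced by $X_iV(a)$. Level $i$ *fires* if $X_i$ now has depth at least $i$. The firing is *good* if there is an idempotent $E\in\mathcal V$ such that $E\mathcal V^1=X_i\mathcal V^1$ and $(P_iE,E)$ is accepting. After a firing, $P_i$ is replaced by $P_iX_i$, and $X_i$ is reset to the identity.

If no level fires, the transition has priority $1$. Otherwise, let $i$ be the highest level that fires. The priority is $2i$ if that firing is good, and $2i+1$ if it is not. A word is accepted when the highest priority seen infinitely often is even.

**Lemma 7.** *This automaton recognizes $\forall L$.*

*Proof.* Factor the input as $w=y_0y_1\cdots$, where all $y_j$ with $j\ge1$ have the same idempotent value $E_0$. Let $i\ge1$ be the depth of $E_0$.

A factor that starts after $y_0$ has value $\succeq E_0$, so its depth is at most $i$. A factor that contains a block $y_j$ with $j\ge1$ has depth at least $i$. Hence $i$ is the highest level that fires infinitely often. It suffices to show that a firing of level $i$ whose segment starts after $y_0$ is good iff $w\in\forall L$.

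Let $P,X$ be the registers at such a firing. There are idempotents with $E_1\succ\cdots\succ E_i\succeq X\succeq E_0$. Since $E_0$ has depth $i$, we have $E_i\sim E_0$, and so $X\sim E_0$.

Extend the segment to the right until it ends with a complete block $y_j$, and let $Z$ be its value. Then $Z\in X\mathcal V^1$, $ZE_0=Z$, and $Z\sim X\sim E_0$. The word $w$ has type $(PZ,E_0)$. By stability, $Z\mathcal V^1=X\mathcal V^1$, and $E_0=BZ$ for some $B\in\mathcal V^1$. Since $ZBZ=Z$, the element $ZB$ is an idempotent with $ZB\mathcal V^1=X\mathcal V^1$.

Now let $E$ be any idempotent with $E\mathcal V^1=X\mathcal V^1$. Then $EZ=Z$, and $E=ZY$ for some $Y\in\mathcal V^1$. For $Z'=E_0YE$ we get
$$ZZ'=E,\qquad Z'Z=E_0YZ=BZYZ=BZ=E_0 .$$
Choose words $x,z,z'$ with values $P,Z,Z'$. The word $x(zz')^\omega=xz(z'z)^\omega$ has both type $(PE,E)$ and type $(PZ,E_0)$. By Lemma 5, $(PE,E)$ is accepting iff $w\in\forall L$. ∎

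**Complexity.** We generate $\mathcal V$ from the spaces $V(a)$, storing for each element a subset of $T$ whose image is a basis. The multiplication table, the depths and the accepting pairs are then computed in time polynomial in $|T|^d$ and $d$.

The automaton has at most $(|\mathcal V|+1)^{2d^2}$ states and $2d^2+1$ priorities. Synthesis is a parity game on it, in which the system picks the output and then the environment picks the observable input. Such games have positional winning strategies [6]. With $s$ states and $p$ priorities, they are solved by fixpoint iteration in time $s^{O(p)}$. This gives our main result.

**Theorem 2.** *Let $L$ be the language of a $k$-ambiguous Büchi automaton with $n\ge2$ states. Then $\forall L$ is recognized by a deterministic parity automaton with $2^{n^{O(k^2\log n)}}$ states and $n^{O(k^2\log n)}$ priorities. This automaton can be constructed, and synthesis under partial observability solved, in time $2^{n^{O(k^2\log n)}}$. The same bound holds for the size of the strategy.*

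**Corollary 1.** *Let $k(n)=n^{o(1)}$. Synthesis in the sense of Definition 1, from $k(n)$-ambiguous NFAs or Büchi automata with $n$ states, is not 2EXPTIME-hard under polynomial-time many-one reductions.*

*Proof.* On all sufficiently long inputs, of length $m$, such a reduction would produce automata of ambiguity at most $m^{1/3}$. Theorems 1 and 2, applied with this bound, would decide every problem of 2EXPTIME in time $2^{2^{o(m)}}$. This contradicts the time hierarchy theorem. ∎

## 5 Lower Bounds on Strategy Size

We use one family of games for both horizons. The system must memorize a table and answer a query about it. As in the reduction of [20], unobservable inputs select both the counter digit to be checked and the table entry to be compared.

### 5.1 The Recall Game

Fix $s\ge2$ and $m\ge1$. An *address* is a number with $m$ digits in base $s$. An output consists of an address and a bit, and so does an observable input. An unobservable input consists of a *mode* in $\{0,\ldots,m\}$ and a Boolean *mark*. Only the mode at the first step of the trace is used.

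A *round* has three parts.

1. In the *listing*, the system outputs addresses and the environment supplies a bit for each. The listing ends at the first step where the system outputs $s^m-1$.
2. In the next step the environment supplies an address, the *query*.
3. In the last step the system outputs a bit, the *answer*.

The listing is *correct* if it is $0,1,\ldots,s^m-1$. For each $i\in\{1,\ldots,m\}$ we use two deterministic monitors with $O(s)$ states each, restarted in every round.

- The *counter monitor* $i$ checks that digit $i$ of the first address is $0$. It also checks that digit $i$ of each later listed address equals digit $i$ of the previous address plus one, where the addition is on the whole address. It stores only the expected digit. All counter monitors succeed iff the listing is correct.
- The *recall monitor* $i$ stores digit $i$ of the system's address, and the environment's bit, at the first marked step of the listing. At the end of the round it signals *event $i$* if no listing step was marked, or the stored digit differs from digit $i$ of the query, or the stored bit equals the answer.

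Suppose the listing is correct. If the answer is the bit supplied for the queried address, then some event occurs however the marks are placed. Otherwise, marking only the step of the queried address causes no event to occur.

A strategy that stores the table can always answer correctly. Now consider a Moore machine with fewer than $2^{s^m}$ states that always lists correctly. From the start of any round, two different tables lead it to the same state. Querying an address where they differ produces a wrong answer for one of them. So *against such a machine, the environment can prevent all events in every round*.

### 5.2 Finite Traces

Take $m=k$. The specification accepts only words consisting of one round. In mode $i\ge1$ it requires counter monitor $i$ to succeed. In mode $0$ it requires some event to occur.

The disjoint union of the monitors, each also checking the mode, is a $k$-ambiguous NFA with $O(ks)$ states. The specification is realizable, and by Section 5.1 every realizing strategy has size at least $2^{s^k}$.

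### 5.3 Infinite Traces

Take $m=k(2j+1)$, for a fixed $j\ge1$. The specification accepts only infinite sequences of rounds. In mode $i\ge1$ it requires counter monitor $i$ to succeed in every round. In mode $0$ it requires some event to occur infinitely often. Again the specification is realizable, and every realizing strategy has size at least $2^{s^m}$.

It remains to express mode $0$ by a small $k$-ambiguous automaton. We use the following theorem of Biró et al. [3]: the nonempty subsets of a set of size $2j+1$ can be partitioned into intervals
$$[X,Y]=\{Z:X\subseteq Z\subseteq Y\}\qquad\text{with } |Y|\ge j+1 .$$

Split the events into $k$ groups of size $2j+1$, and take such a partition for each group $G$. For each interval $[X,Y]$ we build an unambiguous Büchi automaton. It checks that every event of $X$ occurs infinitely often and every event of $G\setminus Y$ occurs finitely often.

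The automaton runs the at most $j$ recall monitors of $G\setminus Y$. Alongside them it runs one recall monitor of $X$, moving cyclically to the next member of $X$ whenever the current event occurs. This deterministic product has $O(s^{j+1})$ states for fixed $k$ and $j$.

Take two copies of the product, and allow a run to start in either. A run may move from the first copy to the second on a transition that signals an event of $G\setminus Y$. Within the second copy such transitions are deleted. The accepting states are those of the second copy that record the completion of a cycle through $X$.

An accepting run must change copies at the last event of $G\setminus Y$, or start in the second copy if there is no such event. Hence it is unique.

The set of events of $G$ that occur infinitely often lies in exactly one interval if it is nonempty, and in none otherwise. So the union over the intervals of one group is unambiguous, and the union over all groups is $k$-ambiguous. The other modes are deterministic and exclude mode $0$. The whole automaton has $n=O(s^{j+1})$ states, and
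$$s^m=\Omega\big(n^{\,2k-k/(j+1)}\big).$$
Choosing $j$ large completes the proof of the following.

**Theorem 3.** *Fix $k\ge1$ and $\varepsilon>0$. For arbitrarily large $n$, there are realizable specifications with $n$ states, over alphabets of size polynomial in $n$, of each of the following kinds:*

1. *a $k$-ambiguous NFA for which every realizing strategy has size $2^{\Omega(n^k)}$;*
2. *a $k$-ambiguous Büchi automaton for which every realizing strategy has size $2^{\Omega(n^{2k-\varepsilon})}$.*

## 6 Discussion

The hardness result of [20] requires many accepting runs on the same trace. When their number is fixed and the system chooses when to stop, partial observability keeps finite-trace synthesis in EXPTIME. Theorems 1 and 3 determine the worst-case strategy size up to a logarithmic factor in the exponent.

The bound on ambiguity is needed only for guarantees. Consider a specification of the form "assumption implies guarantee", as in the benchmarks of [20]. Let the assumption be an arbitrary automaton with $n'$ states, and let the guarantee be $k$-ambiguous with $n$ states. Make a run of the assumption part of the unobservable input. A deterministic automaton checks that this run is accepting. Its complement is unambiguous and of linear size, since in the Büchi case one guesses the last visit to an accepting state. The union of this complement with the product of the checker and the guarantee is $k$-ambiguous, has $O(nn')$ states, and has the required universal projection. So Theorems 1 and 2 apply.

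Over infinite traces we have not determined the exact complexity. For unambiguous Büchi specifications, the logarithm of the worst-case strategy size lies between $n^{2-\varepsilon}$ and $n^{O(\log n)}$, and we do not settle whether the problem is in EXPTIME. The superpolynomial exponent in our upper bound comes entirely from the size of the set $D$ in Lemma 3.

We have not implemented the constructions. Over finite traces, discarding linearly dependent members of a belief preserves its language and can be done while the game is explored. Whether this saves time in practice is a question for experiments like those of [1, 20].

## References

1. N. Alon, S. Chakraborty, A. Duret-Lutz, D. Fried, L. M. Tabajara, M. Y. Vardi & S. Zhu (2026): *On-the-fly LTLf Synthesis under Partial Observability*. arXiv:2604.26688.
2. C. Baier, S. Kiefer, J. Klein, D. Müller & J. Worrell (2023): *Markov Chains and Unambiguous Automata*. J. Comput. Syst. Sci. 136.
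3. C. Biró, D. M. Howard, M. T. Keller, W. T. Trotter & S. J. Young (2010): *Interval Partitions and Stanley Depth*. J. Combin. Theory Ser. A 117(4).
4. H. L. Bodlaender, M. Cygan, S. Kratsch & J. Nederlof (2015): *Deterministic Single Exponential Time Algorithms for Connectivity Problems Parameterized by Treewidth*. Inf. Comput. 243.
5. G. De Giacomo & M. Y. Vardi (2016): *LTLf and LDLf Synthesis under Partial Observability*. In: IJCAI.
6. E. A. Emerson & C. S. Jutla (1991): *Tree Automata, Mu-Calculus and Determinacy*. In: FOCS.
7. P. Erdős (1963): *On a Problem in Graph Theory*. Math. Gazette 47.
8. M. Göös, S. Kiefer & W. Yuan (2022): *Lower Bounds for Unambiguous Automata via Communication Complexity*. In: ICALP.
9. C. Haase & R. Piórkowski (2023): *Universal Quantification Makes Automatic Structures Hard to Decide*. In: CONCUR.
10. E. Indzhev & S. Kiefer (2022): *On Complementing Unambiguous Automata and Graphs with Many Cliques and Cocliques*. Inf. Process. Lett. 177.
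11. I. Jecker (2021): *A Ramsey Theorem for Finite Monoids*. In: STACS.
12. J. H. Reif (1984): *The Complexity of Two-Player Games of Incomplete Information*. J. Comput. Syst. Sci. 29(2).
13. O. Kupferman & M. Y. Vardi (1997): *Synthesis with Incomplete Informatio*. In: ICTL.
14. B. Le Saëc, J.-É. Pin & P. Weil (1991): *A Purely Algebraic Proof of McNaughton's Theorem on Infinite Words*. In: FSTTCS.
15. D. Perrin & J.-É. Pin (2004): *Infinite Words: Automata, Semigroups, Logic and Games*. Elsevier.
16. M. Raskin (2018): *A Superpolynomial Lower Bound for the Size of Non-Deterministic Complement of an Unambiguous Automaton*. In: ICALP.
17. M. P. Schützenberger (1961): *On the Definition of a Family of Automata*. Inf. Control 4.
18. A. P. Sistla, M. Y. Vardi & P. Wolper (1987): *The Complementation Problem for Büchi Automata with Applications to Temporal Logic*. Theor. Comput. Sci. 49.
19. R. E. Stearns & H. B. Hunt III (1985): *On the Equivalence and Containment Problems for Unambiguous Regular Expressions, Regular Grammars and Finite Automata*. SIAM J. Comput. 14(3).
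20. L. M. Tabajara & M. Y. Vardi (2020): *LTLf Synthesis under Partial Observability: From Theory to Practice*. In: GandALF. arXiv:2009.10875.
21. M. Yannakakis (1991): *Expressing Combinatorial Optimization Problems by Linear Programs*. J. Comput. Syst. Sci. 43(3).
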